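\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\osc}{osc}
\newcommand{\SU}{\mathcal{SU}}
\newcommand{\PU}{\mathcal{PU}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cQ}{\mathcal{Q}}

\title[Taylor expansion and circuit approximation]{Taylor expansion and circuit approximation rates\\ on quantum input spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{\textit{MSC2020 Subject Classification:} 41A25, 43A85, 41A17, 81P68}

\begin{document}

\begin{abstract}
We give a short proof of Schmocker's approximation rates for Sobolev functions of quantum states and quantum unitary operations. The circuit error is estimated directly in $L^2$ by summing one exponential series. The argument treats all four input spaces at once and needs no uniform gradient bound, no Peter--Weyl decomposition, and no appeal to Weyl's law. When the circuits resolve the retained frequencies, it also gives a stronger estimate with absolute constants.
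\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}

A system of $n$ qubits, with $d=2^n$, comes with four natural input spaces. Its state vectors form the sphere $\mathbb{S}^{2d-1}$, and its unitary operations of determinant one form the group $\SU(d)$. Discarding the global phase turns these into $\mathbb{CP}^{d-1}$ and $\PU(d)$. Circuits of bounded depth over a finite gate set reach only finitely many points of each space. One therefore asks how much is lost when a function is evaluated at such a point instead of the true input.

For classical inputs, approximation by quantum circuits has been studied through data re-uploading and Fourier series \cite{perez20,schuld21}. For a quantum input space $G$ of real dimension $m$, Schmocker \cite{schmocker26} truncates the spectral expansion of $f\in H^s(G)$ at a cutoff $K$ and evaluates the result at an input synthesized with depth at most $L$. His main result \cite[Theorems~4.1--4.4]{schmocker26} states that the resulting function $\cQ_{K,L}f$ satisfies
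\begin{equation}
\label{eq:intro}
\|f-\cQ_{K,L}f\|_{L^2(G)}\lesssim_{d,s}\Big((1+K)^{-s}+(1+K)^{\frac m2+1}\varepsilon_n(L)\Big)\|f\|_{H^s(G)},
\end{equation}
where $\varepsilon_n(L)$ is the covering radius of these circuits. It also expresses this rate through the number $N_K\asymp_d(1+K)^m$ of retained modes.

The proof in \cite{schmocker26} bounds the gradient of the truncation in the supremum norm, by quoting Pesenson's Bernstein--Nikolskii inequality \cite{pesenson08}. The modes are counted by Weyl's law or by dimension formulas. The shortest versions of this route that we know replace Pesenson's theorem by the Nikolskii inequality of Nursultanov, Ruzhansky, and Tikhonov \cite{nrt16}, or by the gradient bound for the spectral kernel of Judge and Lyons \cite[Sections~2--3]{judge17}. Both lead to a Lipschitz constant of order $(1+K)N_K^{1/2}$. A second result, namely Weyl's law or \cite[Theorem~3.1]{judge17}, is then needed to bound $N_K$.

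We do not estimate the Lipschitz constant. Circuit synthesis moves an input $x$ to $e^Xx$ for some small $X\in\su(d)$ depending on $x$. For a truncated function $p$, the value $p(e^Xx)$ is the sum of an exponential series. The Cauchy--Schwarz inequality removes $X$ from each term, and what remains is bounded in $L^2$ by Parseval's identity. This calculation (Lemma~\ref{lem:osc}) proves \eqref{eq:intro} whenever $(1+K)\varepsilon_n(L)$ is small, which is necessary for the bound \eqref{eq:intro} to be small. In this range no kernel, volume estimate, or eigenvalue count enters, and the exponent $\frac m2+1$ drops to $\max(1-s,0)$. In the remaining range it suffices to bound $|p|$, and such a bound is obtained by restricting the same lemma to one ball.

The Taylor expansion is borrowed from irregular sampling in Euclidean space. It was used by Duffin and Schaeffer \cite{duffin52} and by Gr\"ochenig \cite{groechenig92}. The closest antecedent of Lemma~\ref{lem:osc} is the dimension-free estimate of Adcock, Gataric, and Hansen \cite[proof of Theorem~1.2]{adcock17}. Oscillation estimates on groups and homogeneous spaces appear in \cite{fuehr07,christensen11}, and bounds for iterated derivatives along a group action appear in \cite{pesenson08}. Our contribution is to carry out the expansion with the non-commuting generators of $\su(d)$ and to deduce \eqref{eq:intro}, together with its improvement, from it.

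\subsection{Outline}

Section~\ref{sec:sob} contains the oscillation lemma and its two consequences. Section~\ref{sec:circuits} describes the circuit approximation, and Section~\ref{sec:rate} states and proves the rates.

\subsection{Notation}
\label{sec:notation}

We fix $n\in\mathbb{N}$ and put $d:=2^n$. Subscripts of $\lesssim$, $\gtrsim$, and $\asymp$ list the parameters on which the implied constants may depend. The space $\su(d)$ of traceless skew-Hermitian matrices carries the Hilbert--Schmidt norm $\|\cdot\|_{\HS}$. Throughout, the input space $G$, its dimension $m$, the gate group $\Gamma$, the base point $o$, and the cutoff parameter $b$ are taken from one row of the following table.
\begin{center}
\begin{tabular}{lllll}
\toprule
$G$ & $m$ & $\Gamma$ & $o$ & $b$\\
\midrule
$\SU(d)$ & $d^2-1$ & $\SU(d)$ & $I_d$ & $0$\\
$\PU(d)$ & $d^2-1$ & $\PU(d)$ & $[I_d]$ & $0$\\
$\mathbb{S}^{2d-1}$ & $2d-1$ & $\SU(d)$ & $e_1$ & $2d-2$\\
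$\mathbb{CP}^{d-1}$ & $2d-2$ & $\PU(d)$ & $[e_1]$ & $d-1$\\
\bottomrule
\end{tabular}
\end{center}
The Riemannian metrics are those of \cite{schmocker26}. The two groups carry the bi-invariant metric given by $\|\cdot\|_{\HS}$, and the sphere is round. On $\mathbb{CP}^{d-1}$, lengths are twice those of the quotient metric inherited from the sphere. We write $\mu$ for the normalized volume measure on $G$ and $\|\cdot\|_q$ for the norm of $L^q(G,\mu)$.

The group $\Gamma$ acts on $G$ by left multiplication, transitively and isometrically. For $X\in\su(d)$, we regard $e^X$ as an element of $\Gamma$. Since $\|XU\|_{\HS}=\|X\|_{\HS}$ for unitary $U$ and $|Xz|\le\|X\|_{\HS}$ for unit vectors $z$, we have in all four cases
\begin{equation}
\label{eq:speed}
\Big|\tfrac{d}{dt}\big|_{t=0}\,e^{tX}x\Big|\le2\|X\|_{\HS},\qquad x\in G.
\end{equation}
For $r\ge0$, we use the compact balls
\[
B_r(x):=\{e^Xx: X\in\su(d),\ \|X\|_{\HS}\le r\}.
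\]
Replacing $X$ by $-X$ and by $UXU^{-1}$, respectively, shows that
\begin{equation}
\label{eq:balls}
y\in B_r(x)\iff x\in B_r(y),\qquad\text{and}\qquad UB_r(x)=B_r(Ux)\quad\text{for }U\in\Gamma.
\end{equation}

\section{Sobolev spaces and oscillation on quantum input spaces}
\label{sec:sob}

In this section, we estimate how much a truncated function varies over small balls. Apart from calculus on manifolds, we use only the spectral theorem for the Laplace--Beltrami operator $\Delta$.

\subsection{Sobolev spaces and spectral truncation}

As $G$ is a compact manifold without boundary, $L^2(G)$ has an orthonormal basis of smooth functions $\varphi_j$ with $-\Delta\varphi_j=\lambda_j\varphi_j$ and $0=\lambda_1\le\lambda_2\le\cdots\to\infty$ (see \cite[Chapter~I]{chavel84}). Write $\widehat f_j:=\langle f,\varphi_j\rangle$. By Green's formula and Parseval's identity,
\begin{equation}
\label{eq:green}
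\|\nabla u\|_2^2=\sum_j\lambda_j|\widehat u_j|^2,\qquad u\in C^\infty(G).
\end{equation}
For $s\ge0$, the space $H^s(G)$ consists of all $f\in L^2(G)$ with $\|f\|_{H^s}^2:=\sum_j(1+\lambda_j)^s|\widehat f_j|^2<\infty$. For $K\in\mathbb{N}_0$, let $P_K$ be the orthogonal projection onto
\[
V_K:=\operatorname{span}\{\varphi_j:\lambda_j\le K(K+b)\},
\]
and set
\[
N_K:=\dim V_K,\qquad \Lambda_K:=\sqrt{1+K(K+b)}\asymp_d1+K.
\]
These are the projections of \cite{schmocker26}. Indeed, the cutoff used there is $\lambda_j\le K^2$ on the two groups. On $\mathbb{S}^{2d-1}$ and $\mathbb{CP}^{d-1}$, it retains the harmonics of degree $\ell$ and of bidegree $(\ell,\ell)$, respectively, for $\ell\le K$, and these have the classical eigenvalues $\ell(\ell+b)$ (see \cite[Chapter~III]{berger71}). The value of $b$ plays no further role.

Comparing coefficients term by term gives, for $f\in H^s(G)$ and $p\in V_K$,
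\begin{equation}
\label{eq:parseval}
\|f-P_Kf\|_2\le\Lambda_K^{-s}\|f\|_{H^s},\qquad
\|\nabla p\|_2\le\Lambda_K^{\max(1-s,0)}\|p\|_{H^s}.
\end{equation}
In particular, $\|\nabla p\|_2\le\Lambda_K\|p\|_2$.

\subsection{Oscillation of truncated functions}

For $p\in V_K$ and $r\ge0$, consider the continuous function
\[
\osc_rp(x):=\max_{y\in B_r(x)}|p(y)-p(x)|=\max_{\|X\|_{\HS}\le r}|p(e^Xx)-p(x)|,\qquad x\in G.
\]

\begin{lemma}
\label{lem:osc}
If $p\in V_K$ and $0\le 2\Lambda_Kr\le1$, then $\|\osc_rp\|_2\le4r\|\nabla p\|_2$.
\end{lemma}

\begin{proof}
Isometries commute with $\Delta$, so $q\mapsto q(e^{tX}\,\cdot\,)$ is a one-parameter group of linear maps on the finite-dimensional space $V_K$. Let $D_X$ be its generator, which depends linearly on $X\in\su(d)$. Put $D_i:=D_{X_i}$ for an orthonormal basis $(X_i)$ of $\su(d)$. For real-valued $q\in V_K$, the functional $X\mapsto D_Xq(x)$ has norm at most $2|\nabla q(x)|$ by \eqref{eq:speed}, that is, $\sum_i|D_iq(x)|^2\le4|\nabla q(x)|^2$. Applying this to real and imaginary parts and integrating, we get
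\begin{equation}
\label{eq:step}
\sum_i\|D_iq\|_2^2\le4\|\nabla q\|_2^2\le(2\Lambda_K)^2\|q\|_2^2,\qquad q\in V_K.
\end{equation}

Now let $g_k:=\big(\sum_{i_1,\ldots,i_k}|D_{i_1}\cdots D_{i_k}p|^2\big)^{1/2}$. All these derivatives lie in $V_K$, so \eqref{eq:step} gives $\|g_1\|_2\le2\|\nabla p\|_2$ and $\|g_{k+1}\|_2\le2\Lambda_K\|g_k\|_2$. For $X=\sum_ia_iX_i$, the Cauchy--Schwarz inequality gives the pointwise bound
\[
|D_X^kp|=\Big|\sum_{i_1,\ldots,i_k}a_{i_1}\cdots a_{i_k}D_{i_1}\cdots D_{i_k}p\Big|\le\|X\|_{\HS}^k\,g_k.
\]
Since $p(e^Xx)=\sum_{k\ge0}D_X^kp(x)/k!$, it follows that $\osc_rp\le\sum_{k\ge1}r^kg_k/k!$. Therefore
\[
\|\osc_rp\|_2\le2r\|\nabla p\|_2\sum_{k\ge1}\frac{(2\Lambda_Kr)^{k-1}}{k!}\le2(e-1)r\|\nabla p\|_2\le4r\|\nabla p\|_2.\qedhere
\]
\end{proof}

The next two statements are well known (see, e.g., \cite{pesenson08,nrt16}), and we derive them from the lemma. The first serves for circuits too coarse to resolve $V_K$. The second serves only to rewrite the rate in terms of $N_K$.

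\begin{corollary}
\label{cor:sup}
Every $p\in V_K$ satisfies $\|p\|_\infty\lesssim_d\Lambda_K^{m/2}\|p\|_2$.
\end{corollary}

\begin{proof}
Let $y\in G$ and $r:=1/(2\Lambda_K)$. By \eqref{eq:balls}, we have $|p(y)|\le|p|+\osc_rp$ on $B_r(y)$. Taking $L^2$-norms over this ball gives
\[
\mu(B_r(y))^{1/2}|p(y)|\le\|p\|_2+4r\|\nabla p\|_2\le3\|p\|_2.
\]
It remains to note that $\mu(B_r(y))=\mu(B_r(o))\gtrsim_dr^m$ for $0<r\le1$. Indeed, the action is transitive, so $X\mapsto e^Xo$ has surjective differential at $0$. Its restriction to a suitable $m$-dimensional subspace is thus a diffeomorphism near $0$. This gives the volume bound for small $r$, and monotonicity gives it for all $r\le1$.
\end{proof}

\begin{corollary}
\label{cor:count}
We have $N_K\asymp_d(1+K)^m$ for all $K\in\mathbb{N}_0$.
\end{corollary}

\begin{proof}
For $y\in G$, the function $p:=\sum_{j\le N_K}\overline{\varphi_j(y)}\varphi_j$ satisfies $p(y)=\|p\|_2^2=\sum_{j\le N_K}|\varphi_j(y)|^2$. By Corollary~\ref{cor:sup}, this sum is $\lesssim_d\Lambda_K^m$. Integrating over $y$ gives the upper bound.

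The lower bound is the classical test function argument. Fix a chart whose image contains $[0,1]^m$ and a non-zero $\eta\in C_c^\infty((0,1)^m)$. For $J\in\mathbb{N}$, the $J^m$ functions $z\mapsto\eta(Jz-\nu)$, $\nu\in\{0,\ldots,J-1\}^m$, have disjoint supports. As the metric is comparable to the Euclidean one on the cube, every $u$ in their span satisfies $\|\nabla u\|_2\le CJ\|u\|_2$ with $C=C(d)$. On the other hand, if $u\ne0$ and $P_Ku=0$, then $\|\nabla u\|_2>K\|u\|_2$ by \eqref{eq:green}. So $P_K$ is injective on this span whenever $CJ\le K$. Since $V_K$ also contains the constants, $N_K\ge\max(1,\lfloor K/C\rfloor^m)\gtrsim_d(1+K)^m$.
\end{proof}

\section{Quantum circuits}
\label{sec:circuits}

In this section, we recall the approximation scheme of \cite[Section~4]{schmocker26}. Let $\mathcal{A}_n\subseteq\Gamma$ be a finite gate set. For $L\in\mathbb{N}_0$, let $\mathcal{A}_{n,L}$ consist of all products of at most $L$ of its elements, including the empty product. The distance on $\Gamma$ and the covering radius are
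\[
d_\Gamma(U,V):=\min\{\|X\|_{\HS}:X\in\su(d),\ V=Ue^X\},\qquad
\varepsilon_n(L):=\sup_{U\in\Gamma}\,\min_{V\in\mathcal{A}_{n,L}}d_\Gamma(U,V).
\]
Fix a measurable map $G\ni x\mapsto U_x\in\Gamma$ with $U_xo=x$. On the two groups, this means $U_x=x$. Let $C_L(x)$ be the element of $\mathcal{A}_{n,L}$ nearest to $U_x$, with ties broken by a fixed ordering. The synthesized input and the approximation of $f\in L^2(G)$ are
\[
\Pi_L(x):=C_L(x)o,\qquad \cQ_{K,L}f:=(P_Kf)\circ\Pi_L.
\]
In \cite{schmocker26}, the same function $\cQ_{K,L}f$ is written out by expressing each basis function as a matrix element in tensor powers of its argument.

We need just one property of the measurable map $\Pi_L$. By construction, $C_L(x)=U_xe^X$ for some $X$ with $\|X\|_{\HS}\le\varepsilon_n(L)$. Hence \eqref{eq:balls} gives
\begin{equation}
\label{eq:move}
\Pi_L(x)\in U_xB_{\varepsilon_n(L)}(o)=B_{\varepsilon_n(L)}(x),\qquad x\in G.
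\end{equation}

\section{Approximation rates}
\label{sec:rate}

We can now prove the rates on all four input spaces together.

\begin{theorem}
\label{thm:rate}
Let $G\in\{\SU(d),\PU(d),\mathbb{S}^{2d-1},\mathbb{CP}^{d-1}\}$, $s\ge0$, $f\in H^s(G)$, and $K,L\in\mathbb{N}_0$. Then $N_K\asymp_d(1+K)^m$ and
\begin{equation}
\label{eq:rate}
\begin{aligned}
\|f-\cQ_{K,L}f\|_2&\lesssim_{d,s}\Big((1+K)^{-s}+(1+K)^{\frac m2+1}\varepsilon_n(L)\Big)\|f\|_{H^s}\\
&\lesssim_{d,s}\Big(N_K^{-\frac sm}+N_K^{\frac12+\frac1m}\varepsilon_n(L)\Big)\|f\|_{H^s}.
\end{aligned}
\end{equation}
If $2\Lambda_K\varepsilon_n(L)\le1$, then moreover
\begin{equation}
\label{eq:fine}
\|f-\cQ_{K,L}f\|_2\le\Big(\Lambda_K^{-s}+4\Lambda_K^{\max(1-s,0)}\varepsilon_n(L)\Big)\|f\|_{H^s}.
\end{equation}
\end{theorem}

\begin{proof}
Put $p:=P_Kf$ and $\varepsilon:=\varepsilon_n(L)$. By \eqref{eq:parseval},
\[
\|f-\cQ_{K,L}f\|_2\le\Lambda_K^{-s}\|f\|_{H^s}+\|p-p\circ\Pi_L\|_2.
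\]
If $2\Lambda_K\varepsilon\le1$, then \eqref{eq:move}, Lemma~\ref{lem:osc}, and \eqref{eq:parseval} give
\[
\|p-p\circ\Pi_L\|_2\le\|\osc_\varepsilon p\|_2\le4\varepsilon\|\nabla p\|_2\le4\Lambda_K^{\max(1-s,0)}\varepsilon\|f\|_{H^s},
\]
which proves \eqref{eq:fine}. If $2\Lambda_K\varepsilon>1$, then Corollary~\ref{cor:sup} gives
\[
\|p-p\circ\Pi_L\|_2\le2\|p\|_\infty\lesssim_d\Lambda_K^{\frac m2}\|p\|_2\le2\Lambda_K^{\frac m2+1}\varepsilon\|f\|_{H^s}.
\]
As $1\le\Lambda_K\asymp_d1+K$, the first line of \eqref{eq:rate} holds in both cases. The estimate for $N_K$ is Corollary~\ref{cor:count}, and it implies the second line.
\end{proof}

The exponent $\frac m2+1$ equals $\frac{d^2+1}2$ on $\SU(d)$ and $\PU(d)$, $\frac{2d+1}2$ on $\mathbb{S}^{2d-1}$, and $d$ on $\mathbb{CP}^{d-1}$. Thus Theorem~\ref{thm:rate} contains \cite[Theorems~4.1--4.4]{schmocker26}, for the same operators and all values of $s$, $K$, and $L$.

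\begin{remark}
Let $s>0$ and $\varepsilon:=\varepsilon_n(L)\le\frac12$, and take the largest $K$ with $2\Lambda_K\varepsilon\le1$. Then $\Lambda_K\asymp_d\varepsilon^{-1}$, and \eqref{eq:fine} becomes
\[
\|f-\cQ_{K,L}f\|_2\lesssim_{d,s}\varepsilon^{\min(s,1)}\|f\|_{H^s}.
\]
This exponent does not depend on the number of qubits, whereas balancing the two terms of \eqref{eq:rate} gives the exponent $s/(s+\frac m2+1)$. As in \cite{schmocker26}, either bound is converted into a rate in $L$ by the Solovay--Kitaev theorem \cite{dawson06,kuperberg23}: if $\mathcal{A}_n$ is closed under inverses and generates a dense subgroup of $\Gamma$, then there are $a>0$ and $c>1$ with $\varepsilon_n(L)\le\exp(-aL^{1/c})$ for all large $L$.
\end{remark}

\end{document}
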